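\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Push}{Push}
\DeclareMathOperator{\pr}{pr}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Nearly Linear Time Approach to Sparse Recovery\\ for Directed Laplacians with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The search for the community of one vertex in a large graph can be posed as the search for a sparse approximate solution of a Laplacian linear system. The compressive sensing algorithms used for this purpose need a restricted isometry property, and they read the whole matrix. In this paper we remove both requirements and allow the graph to be directed. For every column diagonally dominant matrix, symmetric or not, we find a sparse vector whose $\ell_1$ residual is within a factor $1+\epsilon$, plus a negligible term, of the best residual attainable with columns that hold $s$ nonzero entries in total. Beyond reading the right-hand side, this takes $s/\epsilon$ operations up to logarithmic factors. The cost does not depend on the size of the matrix, and conditioning enters only through a logarithm. As a consequence, an $\epsilon$-approximate personalized PageRank vector of any directed graph, with teleportation probability $\alpha$, can be computed in $\epsilon^{-1}\polylog(1/(\alpha\epsilon))$ operations. The classical bound is $\mathcal O(1/(\alpha\epsilon))$, and the recent bound $\epsilon^{-1-o(1)}$ is for undirected graphs. The main new tool is a family of vertex sets, built from the past iterates of the algorithm, that lets us follow a random walk for a very long time with polylogarithmically many small linear solves.
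\end{abstract}

\section{Introduction}
The single cluster problem for a graph $G=(V,E)$ asks for the community $C$ of one given vertex. Lai and Mckenzie \cite{LM17} recast it as a problem in compressive sensing. Let $W$ be the transition matrix of the random walk on $G$. If no edge leaves $C$, then the Laplacian $I-W^\top$ has a null vector supported on $C$. If few edges leave $C$, it has an approximate one. Fixing the entry at the given vertex leaves a linear system with a sparse approximate solution.

One would like to find this solution at a cost governed by the size of $C$ alone. The available methods fall short in three ways:
\begin{enumerate}
\item The guarantees for pursuit algorithms rest on the restricted isometry property. It is established in \cite{LM17,LM20} for well connected clusters, but a single long induced path destroys it. These algorithms also work with the whole graph.
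\item Local diffusion methods read only a small part of the graph, but their cost grows polynomially with the length of the random walks they simulate.
\item The recent almost linear bound that avoids this growth is for undirected graphs. Hyperlink, citation and nearest neighbour graphs are directed, and their Laplacians have no energy to minimize.
\end{enumerate}

We consider all sensing matrices of the form
\begin{equation}\label{eq:Phi}
\Phi=I-N^\top,\qquad \sum_u|N_{vu}|\le 1\quad\text{for every } v .
\end{equation}
Every column diagonally dominant matrix, and so every directed Laplacian, has this form after its columns are scaled. Let $d_v$ be one plus the number of nonzero entries in row $v$ of $N$, and let $\vol(S)=\sum_{v\in S}d_v$. Thus $\vol(S)$ is the cost of reading the columns of $\Phi$ indexed by $S$. Our problem is
\begin{equation}\label{eq:problem}
\text{minimize } \|\Phi z-b\|_1\quad\text{subject to }\vol(\supp z)\le s .
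\end{equation}

If the support were known, one call to a directed Laplacian solver would be enough. The difficulty is that the support may come to light one vertex at a time, and a new solve after each discovery costs $s^2$ in total. We pay for each solve by the growth of the iterate, using that a coordinate can double only logarithmically often. This requires a way to find, in time close to its volume, a set on which a solve produces enough growth. We show that the past iterates contain the information needed to find such a set. The contributions of the paper are the following, where $\Ot$ hides logarithmic factors.
\begin{enumerate}
\item An algorithm for \eqref{eq:problem} that uses $\Ot(|\supp b|+s/\epsilon)$ operations and returns a sparse $x$ with
\[
\|\Phi x-b\|_1\le(1+\epsilon)\|\Phi z-b\|_1+\delta\|b\|_1
\]
for all feasible $z$ with $\|z\|_1\le\kappa\|b\|_1$. The parameters $\kappa$ and $1/\delta$ appear only inside the logarithms, and the size of $\Phi$ does not appear at all. See Theorem~\ref{thm:main}.
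\item An algorithm for the linear complementarity problem of a nonsymmetric, column diagonally dominant M-matrix. Its cost is nearly linear in the volume of the support of the solution. See Theorem~\ref{thm:lcp}.
\item The covering and confinement properties of random walks on which both algorithms rest. They need no reversibility. See Theorems~\ref{thm:cover} and \ref{thm:confine}.
\item Nearly linear time local algorithms for personalized PageRank and for single cluster recovery in directed graphs. See \S\ref{sec:apps}.
\end{enumerate}

We discuss earlier work in \S\ref{sec:related} and collect background in \S\ref{sec:walks} and \S\ref{sec:systems}. The covering and confinement properties are proved in \S\ref{sec:cover} and \S\ref{sec:confine}. We treat nonnegative solutions in \S\ref{sec:nonneg} and the signed, noisy case in \S\ref{sec:signed}. The operation counts and the applications are in \S\ref{sec:complexity}.

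\section{Related Work}\label{sec:related}
Lai and Mckenzie \cite{LM17} showed that orthogonal matching pursuit finds a connected component of any undirected graph. They also recovered a cluster of size $n_0$ in a stochastic block model on $n$ vertices with $\mathcal O(nn_0\ln n)$ operations, and in \cite{LM20} they gave a variant that is nearly linear in $n$ times the largest degree. For general matrices, sparse regression is hard even when both the sparsity and the error are relaxed \cite{FKT15}. Sublinear time solvers that estimate one coordinate of the solution of a diagonally dominant system depend polynomially on a condition parameter \cite{AKP19,KWY26}.

The work closest to ours concerns the PageRank vector
\[
\pr(\mu)=\alpha\big(I-(1-\alpha)W^\top\big)^{-1}\mu .
\]
Following Andersen, Chung and Lang \cite{ACL06}, we call $p\ge0$ an \emph{$\epsilon$-approximate PageRank vector} for the seed $v_0$ if $p=\pr(e_{v_0}-r)$ for some $r$ with $0\le r_v\le\epsilon\deg(v)$ for all $v$. Here $\deg$ is the number of outgoing edges. Their method, recalled below, takes $\mathcal O(1/(\alpha\epsilon))$ operations.

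\begin{algorithm}[H]
\caption{The Local Push Algorithm (\cite{ACL06})}
\begin{algorithmic}
\State (1) Set $p=0$ and $r=e_{v_0}$.
\State (2) While some $r_v>\epsilon\deg(v)$, take the amount $r_v$ away from $v$. Add an $\alpha$ fraction of it to $p_v$, and distribute the rest over $r$ according to row $v$ of $W$.
\end{algorithmic}
\end{algorithm}

For undirected graphs this computation has a variational form, $\ell_1$-regularized PageRank \cite{FRSCM19}, and Fountoulakis and Yang \cite{FY22} asked whether the factor $1/\alpha$ can be reduced without losing locality. Progress was made in \cite{MWP23,CWY26,Zhou26}. Wei and Yang \cite{WY26} obtained $\Ot(1/\epsilon^2)$ by solving a linear system after each enlargement of the support. The strongest bound we know is the following.

\begin{theorem}[Li, Xu, Yang and Zhou \cite{LXYZ26}]
On an undirected, unweighted graph, and with idealized solves of symmetric diagonally dominant systems, an $\epsilon$-approximate PageRank vector can be computed in $\epsilon^{-1-o(1)}$ time.
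\end{theorem}

\begin{remark}
Theorem~\ref{thm:ppr} holds for all weighted directed graphs and has only polylogarithmic overhead. The complementarity problem of \S\ref{sec:nonneg} is, for undirected graphs, the flow diffusion problem that Chen, Peng and Wang \cite{CPW21} solve in time nearly linear in the size of the whole graph.
\end{remark}

We use the directed Laplacian solver of \cite{CKKPPRS18,CKPPSV16} as a black box, and several other ingredients are also borrowed. Our iteration is a divisible sandpile \cite{LP09}, and its monotonicity comes from the least element theory of \cite{CV72}. Covering a graph by sets in order to shortcut a random walk was used for undirected spanning tree sampling in \cite{KM09,Schild18}. Our sets form a sparse cover in the sense of \cite{AP90}. We compute it with Cauchy sketches \cite{Indyk06}, random Fourier features \cite{RR07} and randomly shifted grids \cite{DIIM04}, and we maintain it by the logarithmic method \cite{BS80}. Entropy is used to control harmonic functions in \cite{BDKY15}, and the double cover in \S\ref{sec:signed} follows Gremban \cite{Gremban96}. As far as we know, what is new is the metric in which the cover is taken, which is defined by the past iterates, together with the results of \S\ref{sec:confine}.

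\section{Preliminaries on Random Walks}\label{sec:walks}
\subsection{Notation and Conventions}
Let $|V|=n\ge2$. Inequalities between vectors are entrywise. We write $b=b^+-b^-$ for the positive and negative parts, $\|\cdot\|$ for the $\ell_1$ norm, and $\nu(A)=\sum_{v\in A}\nu_v$.

From here to the end of \S\ref{sec:nonneg}, $P$ is a nonnegative matrix whose row sums are at most $1-\gamma$, where $0<\gamma<1$, and
\[
M=I-P^\top .
\]
Then $\|M^{-1}f\|\le\|f\|/\gamma$, and $\mathbf 1^\top My\ge\gamma\|y\|$ for $y\ge0$. We define $d$ and $\vol$ as in the introduction, with $N=P$. In particular $\vol(V)\le2n^2$.

An algorithm can read $d_v$, or an entry of the right-hand side, in one operation. It can read row $v$ of $P$ in $\mathcal O(d_v)$ operations. Operations on real numbers, including sampling, have unit cost. Given an accuracy $\delta\in(0,1/2]$, we put
\[
\ell=\lceil C_0\ln(n/(\gamma\delta))\rceil ,
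\]
where $C_0$ is a large absolute constant, and $\Ot$ hides powers of $\ell$. We use without comment inequalities that hold once $C_0$ is large. The set of \emph{scales} $\Lambda$ consists of the powers of two in the interval $(1/(64n^2),2\ell)$. It has at most $\ell/32$ elements.

\subsection{Occupation Measures}
Let $Q$ be a nonnegative matrix with row sums below one. The \emph{$Q$-walk} moves from $v$ to $u$ with probability $Q_{vu}$, and it stops at $v$ with the remaining probability. We allow the walk to start from any vector $\nu\ge0$. The \emph{mass} of an event $E$ is then $\sum_v\nu_v\mathbb P_v(E)$, and expectations are weighted in the same way. The \emph{occupation measure} $Y$ records the expected number of visits to each vertex. It is the unique solution of $Y=\nu+Q^\top Y$, and it increases with $\nu$.

For $U\subset V$, let $M_U$ be the principal submatrix of $M$ on $U$, and let $G_U\nu$ be the vector $M_U^{-1}\nu_U$ extended by zero. This is the occupation measure of the $P$-walk from $\nu$ before it is first outside $U$. The vector $\nu-MG_U\nu$ is the mass distribution of the first vertex outside $U$.

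We shall use the last exit decomposition twice.

\begin{lemma}\label{lem:last}
Let a walk have occupation measure $Y$, let $A\subset V$, and let $E$ be an event that depends only on where and how the walk stops. For $v\in A$, let $e(v)$ be the probability that the walk from $v$ never returns to $A$ and $E$ occurs. Then the event that the walk visits $A$ and $E$ occurs has mass $\sum_{v\in A}Y_v\,e(v)$.
\end{lemma}
\begin{proof}
Split the event according to the time and place of the last visit to $A$, and apply the Markov property at that fixed time.
\end{proof}

\section{Preliminaries on Diagonally Dominant Systems}\label{sec:systems}
\subsection{Linear Solvers}
\begin{theorem}[\cite{CKKPPRS18}, with the reductions of \cite{CKPPSV16}]\label{thm:solver}
Let $Q$ be a nonnegative $k\times k$ matrix with $m$ nonzero entries and row sums at most $1-\gamma$, and let $0<\xi\le1/2$. Each of the systems $(I-Q)x=f$ and $(I-Q^\top)x=f$ can be solved with error at most $\xi\|f\|$, with probability at least $1-\xi$, in $(k+m)\polylog(k/(\gamma\xi))$ operations.
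\end{theorem}

We need a version whose error is one-sided.

\begin{lemma}\label{lem:push}
Let $\nu\ge0$ with $\|\nu\|\le1$, and let $U\subset V$. In $\Ot(\vol U)$ operations, and with failure probability at most $e^{-\ell}$, one can compute a vector $y=\Push(U,\nu)$ supported on $U$ with
\[
y\ge0,\qquad My\le\nu,\qquad \|y-G_U\nu\|\le e^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $\xi=e^{-2\ell}$. Apply Theorem~\ref{thm:solver} to the right-hand side $\nu_U-\xi\mathbf 1$ to find $y'$, supported on $U$, with $\nu_U-2\xi\mathbf 1\le M_Uy'\le\nu_U$. Put $y=(y')^+$. Where $y_v>0$ we have $(My)_v\le(My')_v\le\nu_v$, and elsewhere $(My)_v\le0$. Since $M_U^{-1}\ge0$, we have $y'\le y\le G_U\nu$. Finally $\|G_U\nu-y'\|\le2n\xi/\gamma\le e^{-\ell}$.
\end{proof}

\subsection{The Complementarity Problem}
For $b\in\mathbb R^V$, the map $x\mapsto(b+P^\top x)^+$ is monotone and contracts $\ell_1$ distances by the factor $1-\gamma$. Its fixed point $x^*$ is the unique solution of
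\begin{equation}\label{eq:lcp}
x^*\ge0,\qquad Mx^*\ge b,\qquad (Mx^*)_v=b_v\ \text{ for } v\in\supp x^* .
\end{equation}
Note that $x^*\ge b^+$.

\begin{lemma}\label{lem:least}
Let $x\ge0$, and suppose that $r=b-Mx$ is nonnegative on $\supp x$. Then $x\le x^*$ and $\|x^*-x\|\le\|r^+\|/\gamma$.
\end{lemma}
\begin{proof}
The map sends $x$ to $(x+r)^+=x+r^+\ge x$. So its iterates from $x$ increase to $x^*$, and the $k$-th step has length at most $(1-\gamma)^{k-1}\|r^+\|$.
\end{proof}

\section{The Covering Property of Stopping Distributions}\label{sec:cover}
In this section we attach a random walk to each sum of past updates. We then group together the vertices from which this walk stops in nearly the same place.

\begin{definition}
A vector $z\ge0$ is \emph{admissible} if $\|(Mz)^+\|\le1$. Given such a $z$ and a scale $\lambda\in\Lambda$, put
\[
Z=z+(Mz)^-+\lambda d .
\]
The \emph{$z$-walk} at scale $\lambda$ has transition probabilities $R_{vu}=z_vP_{vu}/Z_v$. We write $h_v$ for the distribution of its stopping vertex when it starts at $v$. Outside $\supp z$ it stops at once.
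\end{definition}

The first lemma says that few vertices can be likely to stop in a small set.

\begin{lemma}\label{lem:flux}
The $z$-walk from $(Mz)^++\lambda d$ has occupation measure $Z$. It stops in any given set $T$ with mass at most $1+\lambda\vol(T)$. In particular,
\[
\lambda\sum_wd_w\,h_w(T)\le1+\lambda\vol(T).
\]
\end{lemma}
\begin{proof}
We have $Z=(Mz)^++\lambda d+P^\top z$ and $P^\top z=R^\top Z$, which gives the first claim. The mass that stops at $v$ is therefore at least $Z_v-z_v\ge\lambda d_v$. The total mass is at most $1+\lambda\vol(V)$. Subtracting the mass that stops outside $T$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $z$ be admissible and $\lambda\in\Lambda$. In $\Ot(\vol(\supp z))$ operations, and with failure probability at most $e^{-\ell/40}$, one can construct a family $\mathcal C(z,\lambda)$ of subsets of $\supp z$ such that:
\begin{enumerate}
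\item every vertex lies in at most $\ell$ members;
\item $\|h_v-h_w\|\le1/\ell$ whenever $v$ and $w$ lie in a common member;
\item for each $v\in\supp z$, the ball $\{w\in\supp z:\|h_v-h_w\|\le\ell^{-5}\}$ lies in some member.
\end{enumerate}
\end{theorem}
\begin{proof}
We first embed the vertices in a Euclidean space without computing the $h_v$. Give each vertex $u$ of $\supp z$, and each of its out-neighbours, an independent standard Cauchy variable $f_u$. The function $\varphi(v)=\langle h_v,f\rangle$ equals $f_v$ outside $\supp z$, and on $\supp z$ it satisfies
\[
\varphi(v)=\sum_uR_{vu}\varphi(u)+\Big(1-\sum_uR_{vu}\Big)f_v .
\]
Except with probability $ne^{-\ell}$, all $|f_u|\le e^\ell$. Theorem~\ref{thm:solver} then gives $\varphi$ to within $e^{-\ell}$ in $\Ot(\vol(\supp z))$ operations.

The difference $\varphi(v)-\varphi(w)$ is Cauchy with scale $\|h_v-h_w\|$. Hence
\[
\mathbb E\,\big|e^{\mathrm i\varphi(v)}-e^{\mathrm i\varphi(w)}\big|^2=2-2e^{-\|h_v-h_w\|}.
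\]
Take $k=\ell^{11}$ independent copies of $\varphi$, and let $F(v)=k^{-1/2}(e^{\mathrm i\varphi_j(v)})_{j\le k}\in\mathbb R^{2k}$. By Hoeffding's inequality, except with probability $2n^2e^{-\ell/32}$, every $\|F(v)-F(w)\|_2^2$ is within $\ell^{-5}/2$ of its mean. The computed values are then within $\ell^{-5}$ of the means, so
\begin{align*}
\|h_v-h_w\|>1/\ell&\ \Longrightarrow\ \|F(v)-F(w)\|_2^2\ge1/\ell,\\
\|h_v-h_w\|\le\ell^{-5}&\ \Longrightarrow\ \|F(v)-F(w)\|_2^2\le3\ell^{-5}.
\end{align*}

Next take independent standard Gaussian vectors $g_1,\dots,g_\ell$ and uniform shifts $a_1,\dots,a_\ell\in[0,1)$. Partition $\supp z$ according to the label
\[
\Big(\big\lfloor\sqrt\ell\,\langle g_j,F(v)\rangle+a_j\big\rfloor\Big)_{j\le\ell}.
\]
A pair of the first kind agrees in a given coordinate with probability below $0.7$, since this requires a Gaussian of variance at least one to lie in $(-1,1)$. On a fixed ball, the range of $\sqrt\ell\langle g_j,F(\cdot)\rangle$ has expected length at most $2\sqrt{3\ell^{-4}}\sqrt{2\ln(2n)}\le1/(2\ell)$. So the partition cuts the ball with probability at most $1/2$.

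Let $\mathcal C(z,\lambda)$ consist of the parts of $\ell$ independent partitions of this kind. Property 1 is clear. Property 2 fails with probability at most $\ell n^2\,0.7^\ell$, and property 3 with probability at most $n2^{-\ell}$.
\end{proof}

A $z$-walk may take $1/\gamma$ steps, but it passes through few members of the family.

\begin{lemma}\label{lem:entropy}
From any starting vertex, the path of the $z$-walk can be cut into consecutive pieces, each of which is a single vertex or lies in a member of $\mathcal C(z,\lambda)$, so that the expected number of pieces is at most $\ell^{11}$.
\end{lemma}
\begin{proof}
Suppose the current piece began at $v$. Begin a new piece at the first vertex $w$ with $\|h_w-h_v\|>\ell^{-5}$ or $w\notin\supp z$. The second condition occurs at most once, and it produces a single vertex. Property 3 places every other piece in a member of the family.

Let $H_i$ be $h_w$ if the $i$-th piece begins at $w$, and the point mass at the stopping vertex if there is no $i$-th piece. These are the conditional distributions of the stopping vertex at increasing stopping times, so they form a martingale. Write $\mathrm{Ent}$ for Shannon entropy. By Pinsker's inequality,
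\[
\mathbb E\,\mathrm{Ent}(H_i)-\mathbb E\,\mathrm{Ent}(H_{i+1})
=\mathbb E\,\mathrm{KL}(H_{i+1}\,\|\,H_i)\ge\tfrac12\,\mathbb E\|H_{i+1}-H_i\|^2 .
\]
The left-hand sides sum to at most $\ln n$. So the expected number of pieces is at most $2+2\ell^{10}\ln n\le\ell^{11}$.
\end{proof}

\section{The Confinement Property of the Residual}\label{sec:confine}
We now study the situation that the algorithm faces at a typical step. Throughout this section we assume the following.
\begin{enumerate}
\item[(A1)] $x=z_1+\dots+z_J$ with $J\le\ell$. The vectors $x,z_1,\dots,z_J$ are admissible, and families $\mathcal C(z_j,\lambda)$ as in Theorem~\ref{thm:cover} are given for all $j$ and $\lambda$.
\item[(A2)] The vector $\rho$ satisfies $0\le\rho\le x$ and $1/4\le\|\rho\|\le1$.
\end{enumerate}
Later $x$ will be the iterate, and $\rho$ will be its residual on $S:=\supp x$. The \emph{cells} at scale $\lambda$ are the members of the families $\mathcal C(z_j,\lambda)$, together with the one-element subsets of $S$.

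\begin{definition}
For $\lambda\in\Lambda$, put $X^\lambda=x+(Mx)^-+\rho+\lambda d$ on $S$. The \emph{$\lambda$-walk} lives on $S$. At $v$ it stops \emph{marked} with probability $\lambda d_v/X^\lambda_v$, it moves to $u\in S$ with probability $x_vP_{vu}/X^\lambda_v$, and otherwise it stops \emph{unmarked}.
\end{definition}

Marks measure relative growth. If the walk has occupation measure $Y$, then its marked mass is $\lambda\sum_vd_vY_v/X_v^\lambda$. Our first goal is a scale at which a noticeable mass is marked without leaving a set of volume about $1/\lambda$.

\begin{lemma}\label{lem:trap}
For every $\lambda\in\Lambda$, the occupation measure $Y^\lambda$ of the $\lambda$-walk from $\rho$ is at most $X^\lambda$. Moreover, there are $\lambda\in\Lambda$ and $T\subset S$ with $\vol(T)\le2\ell/\lambda$ such that the $\lambda$-walk from $\rho$ stays in $T$ and stops marked with mass at least $2/\ell$.
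\end{lemma}
\begin{proof}
Let $\sigma=(Mx)^++\rho$. It is supported on $S$ and $\|\sigma\|\le2$. On $S$ we have $X^\lambda=\sigma+\lambda d+P^\top x$. So $X^\lambda$ is the occupation measure of the $\lambda$-walk from $\sigma+\lambda d$, and $Y^\lambda\le X^\lambda$ follows. From this start the marked mass is exactly $\lambda\vol(S)$, so the unmarked mass is $\|\sigma\|\le2$.

Let $T_\lambda=\{v\in S:Y^\lambda_v>X^\lambda_v/\ell\}$. The marked mass from $\rho$ is at most one, so $\vol(T_\lambda)<\ell/\lambda$. Apply Lemma~\ref{lem:last} with $A=S\setminus T_\lambda$ to both starting vectors. Since $Y^\lambda\le X^\lambda/\ell$ on $A$, we get
\begin{equation}\label{eq:cold}
\text{the $\lambda$-walk from $\rho$ visits $S\setminus T_\lambda$ and stops unmarked with mass at most }2/\ell .
\end{equation}

Let $q(\lambda)$ be the unmarked mass from $\rho$. At the largest scale we have $\lambda\ge\ell$, so $T_\lambda$ is empty and \eqref{eq:cold} gives $q(\lambda)\le2/\ell\le1/16$. At the smallest scale the marked mass is at most $\lambda\vol(S)\le1/16$, so $q(\lambda)\ge3/16$. As $|\Lambda|\le\ell/32$, there are consecutive scales $\lambda'$ and $\lambda=2\lambda'$ with
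\[
q(\lambda')-q(\lambda)\ge4/\ell .
\]

The $\lambda$-walk can be obtained from the $\lambda'$-walk by tossing an extra coin at the start of each visit to a vertex $v$. The coin stops the walk, marked, with probability $\lambda'd_v/X^{\lambda}_v$. In this coupling, the event that the $\lambda'$-walk is unmarked and the $\lambda$-walk is marked has mass $q(\lambda')-q(\lambda)$. By \eqref{eq:cold}, on all but mass $2/\ell$ of this event both walks stay in $T=T_{\lambda'}$.
\end{proof}

The set $T$ is unknown to the algorithm. The next theorem shows that the cells can take its place. Define the \emph{cell length} of a path to be the least number of consecutive pieces into which it can be cut so that each piece lies in one cell.

\begin{theorem}\label{thm:confine}
There are $\lambda\in\Lambda$ and $T'\subset S$ with the following properties.
\begin{enumerate}
\item The $\lambda$-walk from $\rho$ stays in $T'$ and stops marked with mass at least $1/\ell$.
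\item The volumes of the cells at scale $\lambda$ that meet $T'$ sum to at most $7\ell^4/\lambda$.
\item The part of the $\lambda$-walk from $\rho$ before it leaves $T'$ has expected cell length at most $7\ell^{14}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\lambda$ and $T$ from Lemma~\ref{lem:trap}, so that $1+\lambda\vol(T)\le3\ell$. Write $Z_j$ and $h^j$ for the objects of \S\ref{sec:cover} that belong to $z_j$ and $\lambda$. Let $m(v)$ be the probability that the $\lambda$-walk from $v$ stays in $T$ and stops marked, and put
\[
T'=\{v\in T:m(v)\ge1/\ell\}.
\]
By the Markov property at the first visit to $T\setminus T'$, the walks that visit $T\setminus T'$, stay in $T$ and stop marked have mass at most $1/\ell$. This proves part 1.

For part 2, view the $\lambda$-walk and the $z_j$-walk as one $P$-walk with extra chances to stop. For the $z_j$-walk the extra chance at $v\in S$ is
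\[
1-\frac{z_j(v)}{Z_j(v)}\ge\frac{\lambda d_v}{z_j(v)+\lambda d_v}\ge\frac{\lambda d_v}{X_v^\lambda}.
\]
We may therefore couple the walks so that a mark also stops the $z_j$-walk, if it is still running. This gives $h^j_v(T)\ge m(v)$. By property 2 of Theorem~\ref{thm:cover}, a member of $\mathcal C(z_j,\lambda)$ that meets $T'$ lies in $\{w:h^j_w(T)\ge1/(2\ell)\}$. By Lemma~\ref{lem:flux}, this set has volume at most $6\ell^2/\lambda$. There are at most $\ell$ families, each covers a vertex at most $\ell$ times, and the one-element cells contribute at most $2\ell/\lambda$. Part 2 follows.

For part 3, we have $\rho\le x$ and $(Mx)^-\le\sum_j(Mz_j)^-$, so $X^\lambda\le2\sum_jZ_j$. Hence $S$ can be partitioned into sets $A_1,\dots,A_J$ with
\begin{equation}\label{eq:dominate}
Y^\lambda\le X^\lambda\le2\ell Z_j\quad\text{on }A_j .
\end{equation}
Let $v_0,v_1,\dots$ be the $P$-walk of which the $\lambda$-walk is an initial part. Call a time $t$ \emph{early} if the $\lambda$-walk reaches $v_t$ and $v_0,\dots,v_t\in T$.

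Using fresh coins, divide the $P$-walk into consecutive \emph{runs}. A run that starts at an early time in $A_j$ has type $j$. It ends at each vertex $v$ that it visits with probability $1-z_j(v)/Z_j(v)$, and it also ends if the $P$-walk stops. The next run starts at the next time, provided that time is early. Given the past at its start, a run of type $j$ is exactly a $z_j$-walk.

We now count the runs. Every run but the last ends in $T$, and every run of type $j$ has a last visit to $A_j$. For each run but the last, that visit is at an early time. Let $e_j(v)$ be the probability that the $z_j$-walk from $v$ never returns to $A_j$ and stops in $T$. The expected number of early visits to $v$ is at most $Y^\lambda_v$. Whether a time is early, and the type of the current run, are determined by the past. So the expected number of runs of type $j$, not counting the last run, is at most
\[
\sum_{v\in A_j}Y^\lambda_v\,e_j(v)\le2\ell\sum_{v\in A_j}Z_j(v)\,e_j(v)\le2\ell\big(1+\lambda\vol(T)\big)\le6\ell^2 .
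\]
Here we used \eqref{eq:dominate}, and then Lemmas~\ref{lem:last} and \ref{lem:flux}. The expected number of runs is thus at most $1+6\ell^3\le7\ell^3$.

By Lemma~\ref{lem:entropy}, each run splits into at most $\ell^{11}$ pieces in conditional expectation. These pieces cover all early times. Restricted to early times, each of them lies in a cell. Since $T'\subset T$, part 3 follows.
\end{proof}

\section{Sparse Recovery for Nonnegative Solutions}\label{sec:nonneg}
We first turn Theorem~\ref{thm:confine} into a procedure. It alternates between moving mass out of the current set and adding the cells on which this mass is dense.

\begin{algorithm}[H]
\caption{Cell Pursuit at Scale $\lambda$}\label{alg:probe}
Input: $\rho$ and the cells at scale $\lambda$.
\begin{algorithmic}
\State (1) {\bf Initialization} Put $\beta=\lambda\ell^{-22}$ and $U=\emptyset$. Let $\nu^0$ be the restriction of $\rho$ to $\{v:\rho_v\ge\beta d_v\}$.
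\State (2) {\bf Growth} Repeat $\ell^{16}$ times: compute $\nu=\nu^0-M\Push(U,\nu^0)$, and add to $U$ every cell $C$ with $\nu(C)\ge\beta\vol(C)$.
\end{algorithmic}
Output: $y=\Push(U,\rho)$.
\end{algorithm}

For $y\ge0$ supported on $S$, define $\gain(y)=\sum_{v\in S}d_v\min\{1,y_v/x_v\}$.

\begin{lemma}\label{lem:gain}
Assume {\rm(A1)} and {\rm(A2)}, and assume that the calls to $\Push$ succeed. Then for some $\lambda\in\Lambda$ the output of Algorithm~\ref{alg:probe} satisfies $\gain(y)\ge1/(4\ell\lambda)$.
\end{lemma}
\begin{proof}
Take $\lambda$ and $T'$ from Theorem~\ref{thm:confine}. Consider the $\lambda$-walks from $\rho$ that stay in $T'$ and stop marked. They have mass at least $1/\ell$. We discard three kinds of them.
\begin{enumerate}
\item Those that start outside $\supp\nu^0$. Their mass is at most $\beta\vol(T')\le7\ell^{-18}$.
\item Those of cell length above $\ell^{16}$. By Markov's inequality their mass is at most $7\ell^{-2}$.
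\item Those that start in $\supp\nu^0$ and, in some round, first leave $U$ at a vertex of a cell $C$ that fails the test in that round. Such a cell meets $T'$. For one round and one cell, the mass is at most $\nu(C)+2e^{-\ell}\le2\beta\vol(C)$. The total is at most $\ell^{16}\cdot2\beta\cdot7\ell^4/\lambda=14\ell^{-2}$.
\end{enumerate}
Mass at least $1/(2\ell)$ remains.

Cut a remaining path into at most $\ell^{16}$ pieces that lie in cells. Suppose that at the start of a round $U$ contains the first $i$ pieces but not the next one. Then the path first leaves $U$ inside the cell of that next piece, so this cell is added. By induction, the final set $U$ contains the whole path.

Let $Y$ be the occupation measure of the $\lambda$-walk from $\rho$ before it leaves the final $U$. We have shown that $\lambda\sum_vd_vY_v/X^\lambda_v\ge1/(2\ell)$. Since $Y\le X^\lambda$, $Y\le G_U\rho$ and $X^\lambda\ge x$, it follows that $\gain(G_U\rho)\ge1/(2\ell\lambda)$. The same reasoning applies to the computed $y$. Indeed $X_v^\lambda\ge\lambda d_v$, so
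\[
\gain(y)\ge\sum_v d_v\frac{\min\{Y_v,y_v\}}{X^\lambda_v}\ge\frac1{2\ell\lambda}-\frac{\|G_U\rho-y\|}{\lambda}\ge\frac1{4\ell\lambda}.\qedhere
\]
\end{proof}

We can now halve the positive part of a residual. The algorithm keeps its past updates on a stack of \emph{blocks}. A block is a sum of consecutive updates, and its \emph{weight} is the sum of the volumes of their supports.

\begin{algorithm}[H]
\caption{Residual Halving}\label{alg:halve}
Input: $b$, scaled so that $\|b^+\|=1$.
\begin{algorithmic}
\State {\bf Initialization} Set $x=0$, with an empty stack. Throughout, $r=b-Mx$, $S=\supp x$, and $\rho$ is the restriction of $r$ to $S$.
\State {\bf Iteration} While $\|r^+\|>1/2$:
\State (1) If $r_v>\max\{x_v,1/(4n)\}$ for some $v$, put $y=r_ve_v$.
\State (2) Otherwise run Algorithm~\ref{alg:probe} for $\lambda\in\Lambda$ in decreasing order. Let $y$ be the first output with $\gain(y)\ge1/(4\ell\lambda)$.
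\State (3) Replace $x$ by $x+y$, and place $y$ on the stack as a new block. While the second block has less than twice the weight of the top block, merge the two.
\State (4) For the top block $z$, construct $\mathcal C(z,\lambda)$ for all $\lambda\in\Lambda$ with fresh randomness.
\end{algorithmic}
Output: $x$.
\end{algorithm}

\begin{theorem}\label{thm:lcp}
Let $x^*$ solve \eqref{eq:lcp}, and suppose that the positive entries of $b$ are listed. With probability at least $1-\delta$, repeated use of Algorithm~\ref{alg:halve} finds in $\Ot(1+\vol(\supp x^*))$ operations a vector $x$ with
\[
0\le x\le x^*,\qquad \|x^*-x\|\le\delta\|b^+\| .
\]
Its residual $r=b-Mx$ is nonnegative on $\supp x$ and satisfies $\|r^+\|\le\gamma\delta\|b^+\|$. Only rows of $P$ in $\supp x^*$ are read.
\end{theorem}
\begin{proof}
We prove correctness here and count the operations in \S\ref{sec:count}. Consider one call of Algorithm~\ref{alg:halve}, and assume for now that no randomized subroutine fails.

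Every update $y$ is nonnegative, is supported where $r\ge0$, and satisfies $My\le r^+$. For step (2) this uses that $r\ge0$ on $S$, which we obtain by induction. Indeed, the new residual satisfies $r-My\ge-r^-$, so a nonnegative entry of the residual stays nonnegative. The new residual is also at most $r^+-My$, a nonnegative vector with sum at most $\|r^+\|$. Hence $\|r^+\|$ never increases.

Let $z$ be a sum of consecutive updates that takes the residual from $r'$ to $r''$. On $\supp z$ we have $Mz=r'-r''\le(r')^+$, and elsewhere $Mz\le0$. So every block, and $x$ itself, is admissible. In particular $\|x\|\le1/\gamma$.

Vertices enter $S$ only in step (1), so $x_v>1/(4n)$ on $S$. Define
\begin{equation}\label{eq:potential}
\Psi=\sum_{v\in S}d_v\log_2(8nx_v),\qquad\text{so that}\qquad 0\le\Psi\le\ell\vol(S).
\end{equation}
An update from step (1) raises $\Psi$ by at least $d_v$. An update from step (2) raises it by at least $\gain(y)\ge1/(8\ell^2)$, because $\log_2(1+t)\ge\min\{1,t\}$. So there are at most $16n^2\ell^3$ updates, of total weight at most $32n^4\ell^3$. Weights at least double down the stack, so there are at most $\ell$ blocks. Thus (A1) holds.

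When step (2) is reached, we have $r\le x$ on $S$ and $r_v\le1/(4n)$ outside $S$. As $\|r^+\|>1/2$, this gives (A2). By Lemma~\ref{lem:gain}, step (2) finds an update. The call therefore ends with $\|r^+\|\le1/2$.

Now make $\lceil\log_2(1/(\gamma\delta))\rceil$ calls, each on the residual of the one before, and add the outputs after undoing the scaling. We stop early if $r^+=0$. The residual is at all times nonnegative on the support of the running sum. By Lemma~\ref{lem:least}, that sum is always at most $x^*$, and at the end it has the stated accuracy.

Up to the first failure, the algorithm calls Lemma~\ref{lem:push} and Theorem~\ref{thm:cover} at most $(n\ell)^{\mathcal O(1)}$ times. Given the past, each call fails with probability at most $e^{-\ell/40}$. The three properties in Theorem~\ref{thm:cover} do not refer to later iterates, so the reuse of a family needs no independence. A union bound completes the proof.
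\end{proof}

\begin{remark}\label{rem:n}
In the algorithm and in $\ell$, we may replace $n$ by any known upper bound $n'\ge2$ for $\vol(\supp x^*)$. To see this, set the rows of $P$ outside $\supp x^*$ to zero, and keep only $\supp x^*$ and its out-neighbours. The new instance has at most $n'$ vertices, and we pad it to exactly $n'$ with isolated ones. It has the same solution, and a successful run on it is also a run on the original instance.
\end{remark}

\section{Sparse Recovery for Signed Solutions with Noise}\label{sec:signed}
We return to \eqref{eq:problem} with a general matrix $\Phi=I-N^\top$ as in \eqref{eq:Phi}. Put
\[
\gamma=\delta/(6\kappa),\qquad \Phi_\gamma=I-(1-\gamma)N^\top .
\]
To remove the signs, define $P$ on $V\times\{+,-\}$ by giving weight $(1-\gamma)|N_{vu}|$ to the transition from $(v,a)$ to $(u,a\operatorname{sign}N_{vu})$. As before $M=I-P^\top$. For a vector $w$ on $V\times\{+,-\}$, let $(\pi w)_v=w_{(v,+)}-w_{(v,-)}$. Then $\pi M=\Phi_\gamma\pi$.

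\begin{algorithm}[H]
\caption{Local Sparse Recovery}\label{alg:main}
Input: $b$, $s$, $\kappa$, $\epsilon$ and $\delta$.
\begin{algorithmic}
\State {\bf Initialization} Set $x=0$.
\State {\bf Iteration} Perform $\lceil\log_2(1/\delta)\rceil$ rounds with $\eta=1/6$, then one round with $\eta=\epsilon/6$:
\State (1) Put $r=b-\Phi_\gamma x$. Let $c_v=0$ on $\supp x$, and $c_v=\eta\|r\|d_v/s$ elsewhere.
\State (2) Apply Theorem~\ref{thm:lcp}, with accuracy $\epsilon\delta^2/18$, to the right-hand side whose entry at $(v,\pm)$ is $r_v^\pm-c_v$. Call the output $w$.
\State (3) Replace $x$ by $x+\pi w$.
\end{algorithmic}
Output: $x$.
\end{algorithm}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\Phi$ be as in \eqref{eq:Phi}, and let $b$ be given as a list of its $m\ge1$ nonzero entries. Let $s,\kappa\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} uses
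\[
(m+s/\epsilon)\polylog\big(ms\kappa/(\epsilon\delta)\big)
\]
operations and returns $x$ with $\vol(\supp x)\le6s(\lceil\log_2(1/\delta)\rceil+1/\epsilon)$ such that
\[
\|\Phi x-b\|\le(1+\epsilon)\|\Phi z-b\|+\delta\|b\|
\]
for every $z$ with $\vol(\supp z)\le s$ and $\|z\|\le\kappa\|b\|$.
\end{theorem}
\begin{proof}
With probability at least $1-\delta$ all calls in step (2) succeed, and we assume that they do. The operations are counted in \S\ref{sec:count}. Fix $z$ as in the statement and put $r^z=b-\Phi_\gamma z$.

Consider one round. Let $w^*$ be the exact solution in step (2), let $\mu_{(v,\pm)}=r_v^\pm$, and put $\hat r=\mu-Mw^*$. Regard $c$ as a vector on both copies of $V$. The equation $w^*=(\mu-c+P^\top w^*)^+$ gives
\[
\hat r=\min\{\mu+P^\top w^*,\,c\}.
\]
So $0\le\hat r\le c$, with $\hat r=c$ on $\supp w^*$. Also $\|\hat r\|\le\|\mu\|=\|r\|$. Hence the part of $\supp w^*$ that does not lie over $\supp x$ has volume at most $s/\eta$. (If $r=0$, then $w^*=0$.) Since $0\le w\le w^*$, summing over the rounds gives the bound on the support.

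Let $\Delta=\pi w^*$ and $r'=\pi\hat r=r-\Phi_\gamma\Delta$. Then $|r'_v|\le c_v$. Moreover $r'_v\Delta_v\ge0$. For example, $\Delta_v>0$ forces $\hat r_{(v,+)}=c_v\ge\hat r_{(v,-)}$.

Put $T=\supp z\cup\supp x$ and $e=z-x-\Delta$, so that $\Phi_\gamma e=r'-r^z$. Outside $T$ we have $e=-\Delta$. We can therefore choose $\theta\in[-1,1]^V$ with $\theta_ve_v=|e_v|$ for all $v$, and $\theta_vr'_v=-|r'_v|$ for $v\notin T$. Since $\|N^\top e\|\le\|e\|$,
\[
\gamma\|e\|\le\langle\theta,\Phi_\gamma e\rangle\le\|r'_T\|-\|r'_{V\setminus T}\|+\|r^z\| .
\]
Now $\|r'_T\|\le c(T)\le\eta\|r\|$, and so $\|r'\|+\gamma\|e\|\le\|r^z\|+2\eta\|r\|$. The computed vector satisfies $\|w-w^*\|\le\eta\|r\|/3$, which changes the left-hand side by at most $\eta\|r\|$. Thus the new iterate $x'$ satisfies
\begin{equation}\label{eq:round}
\|b-\Phi_\gamma x'\|+\gamma\|z-x'\|\le\|r^z\|+3\eta\,\|b-\Phi_\gamma x\| .
\end{equation}

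After the rounds with $\eta=1/6$, inequality \eqref{eq:round} gives $\|b-\Phi_\gamma x\|\le2\|r^z\|+\delta\|b\|$. After the last round it gives
\[
\|b-\Phi_\gamma x\|+\gamma\|z-x\|\le(1+\epsilon)\|r^z\|+\tfrac12\delta\|b\| .
\]
Finally, we have
\[
\|b-\Phi x\|\le\|b-\Phi_\gamma x\|+\gamma\|z-x\|+\gamma\|z\|
\quad\text{and}\quad
\|r^z\|\le\|b-\Phi z\|+\gamma\|z\| .
\]
Since $3\gamma\|z\|\le\frac12\delta\|b\|$, the error bound follows.
\end{proof}

\begin{remark}
Suppose that $b=\Phi z$ exactly, with $\vol(\supp z)\le s$, and that $\Phi^{-1}$ has $\ell_1$ operator norm at most $\kappa$. Then $m\le s$ and $\|x-z\|\le\kappa\delta\|b\|$. So a sparse solution is found to high precision for the cost of writing down $\Phi z$, up to logarithmic factors.
\end{remark}

\section{Computational Complexity and Applications}\label{sec:complexity}
\subsection{Computational Complexity}\label{sec:count}
We now prove the operation counts in Theorems~\ref{thm:lcp} and \ref{thm:main}. Sparse vectors are kept in balanced search trees. In Algorithm~\ref{alg:halve} we also maintain $\|r^+\|$, the set of vertices that pass the test in step (1), and the ordering of $S$ by $r_v/d_v$. An update $y$ changes these data at a cost of $\Ot(\vol(\supp y))$. Each block stores its cells, their volumes, and the list of cells that contain each vertex.
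\begin{enumerate}
\item Algorithm~\ref{alg:probe} costs $\Ot(1/\lambda)$. The support of $\nu^0$ has volume at most $1/\beta$, and we read it from the ordering of $S$. In each round $\nu\ge0$ and $\|\nu\|\le1$. A vertex lies in at most $\ell^2+1$ cells, so the round adds volume at most $(\ell^2+1)/\beta$. Hence $\vol(U)$ and $|\supp\nu|$ remain $\Ot(1/\lambda)$. Only cells that meet $\supp\nu$ need to be tested.
\item Suppose step (2) of Algorithm~\ref{alg:halve} stops at scale $\lambda$. The costs of the scales tried form a geometric series with sum $\Ot(1/\lambda)$, while $\Psi$ rises by at least $1/(4\ell\lambda)$. Step (1) costs $\Ot(d_v)$ and raises $\Psi$ by at least $d_v$. By \eqref{eq:potential}, both the cost of these steps and the total weight of the updates are $\Ot(\vol(\supp x^*))$.
\item Step (4) costs $\Ot(1)$ times the weight of the top block. An older block is rebuilt only when it is merged, and then its weight grows by a factor of at least $3/2$. So each update takes part in $\mathcal O(\ell)$ constructions, and step (4) costs $\Ot(\vol(\supp x^*))$ in total.
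\item There are at most $\ell$ calls of Algorithm~\ref{alg:halve}. At the start of each, the positive entries of the residual lie in $\supp x^*$, because $x+r^+\le x^*$. So setting up the data costs $\Ot(\vol(\supp x^*))$. This completes the proof of Theorem~\ref{thm:lcp}.
\item In each round of Algorithm~\ref{alg:main} we have the known bound
\[
\vol(\supp w^*)\le2\vol(\supp x)+s/\eta=\mathcal O\big(s\log(1/\delta)+s/\epsilon\big).
\]
We use it in place of $n$, as in Remark~\ref{rem:n}. The residual $r$ has at most $m+\vol(\supp x)$ nonzero entries. This completes the proof of Theorem~\ref{thm:main}.
\end{enumerate}
The powers of $\ell$ are large and we have not tried to reduce them. The algorithms have not been implemented.

\subsection{Applications}\label{sec:apps}
Let $W$ be the transition matrix of a weighted directed graph in which every vertex has an outgoing edge.

\begin{theorem}\label{thm:ppr}
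For $\alpha,\epsilon\in(0,1)$, an $\epsilon$-approximate PageRank vector for any seed $v_0$ can be computed with probability at least $1-\delta$ in $\epsilon^{-1}\polylog(1/(\alpha\epsilon\delta))$ operations.
\end{theorem}
\begin{proof}
Take $P=(1-\alpha)W$, $\gamma=\alpha$ and $b=e_{v_0}-\frac\epsilon2\deg$. The vector $e_{v_0}-Mx^*$ is nonnegative, has sum at most one, and equals $\frac\epsilon2\deg$ on $\supp x^*$. Since $d_v\le2\deg(v)$, we get $\vol(\supp x^*)\le4/\epsilon$.

Apply Theorem~\ref{thm:lcp} and Remark~\ref{rem:n} with accuracy $\min\{\delta,\epsilon/2\}$. Put $p=\alpha x$ and $r=e_{v_0}-Mx$, so that $p=\pr(e_{v_0}-r)$. We have $r\ge\frac\epsilon2\deg$ on $\supp x$, and $r\ge0$ elsewhere because $Mx\le0$ there. Finally $r_v\le\frac\epsilon2\deg(v)+\frac\epsilon2\le\epsilon\deg(v)$.
\end{proof}

For an undirected graph, $x^*$ in this proof is the $\ell_1$-regularized PageRank vector of \cite{FRSCM19}, up to a diagonal scaling. Theorem~\ref{thm:lcp} computes it, and its directed analogue, in time nearly linear in the volume of its support.

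We end with the single cluster problem. Let $C$ be a set of $n_0$ vertices that contains the seed $v_0$. Suppose that each vertex of $C$ sends at most a fraction $\phi\in(0,1)$ of its outgoing weight out of $C$. Let $p_t$ be the distribution after $t$ steps of the walk from $v_0$ in the subgraph induced on $C$. Suppose that for some distribution $p_\infty$ on $C$, and some $\tau,K\ge1$,
\[
\sum_{t\ge0}\|p_t-p_\infty\|\le\tau\qquad\text{and}\qquad p_\infty\ge\frac1{Kn_0}\ \text{ on }C .
\]
Thus $\tau$ is a mixing time of the cluster. Nothing is assumed about the rest of the graph.

\begin{theorem}
Given $v_0$, $\phi$, $\tau$, $Kn_0$ and $s\ge\vol(C)$, one can find a set $C^\#$ with
\[
|C^\#\triangle C|\le12K\sqrt{\phi\tau}\;n_0 ,
\]
with probability at least $1-\delta$, in $s\polylog(s\tau/(\phi\delta))$ operations.
\end{theorem}
\begin{proof}
Put $\alpha=\sqrt{\phi/\tau}$, $\Phi=I-(1-\alpha)W^\top$ and $b=e_{v_0}$. Let $z$ be the occupation measure of the $(1-\alpha)W$-walk from $v_0$ before it leaves $C$. Then $\|z\|\le1/\alpha$. The residual $\|b-\Phi z\|$ is the probability of leaving $C$, which is at most $\phi/\alpha=\sqrt{\phi\tau}$.

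Apply Theorem~\ref{thm:main} with $\epsilon=1$, $\kappa=1/\alpha$ and accuracy $\min\{\delta,\sqrt{\phi\tau}\}$. Its output satisfies
\[
\|\alpha x-\pr(e_{v_0})\|\le\|\Phi x-b\|\le3\sqrt{\phi\tau}.
\]
The walks in $G$ and in the induced subgraph can be coupled so that they differ by time $t$ with probability at most $\phi t$. Hence $\|\pr(e_{v_0})-p_\infty\|\le\alpha\tau+2\phi/\alpha=3\sqrt{\phi\tau}$, and so $\|\alpha x-p_\infty\|\le6\sqrt{\phi\tau}$.

Let $C^\#=\{v:\alpha x_v\ge1/(2Kn_0)\}$. Each vertex of $C^\#\triangle C$ contributes at least $1/(2Kn_0)$ to $\|\alpha x-p_\infty\|$, which gives the bound.
\end{proof}

\end{document}
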